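# Convergence order of McCormick relaxations at flat points

Claude

*Autonomous unpublished manuscript*

**Abstract** The pointwise convergence order of convex and concave estimators of a smooth function can exceed two only at flat points, where the Hessian vanishes. We determine how much of this higher order McCormick relaxations of a polynomial can attain when the factorization is arbitrary but fixed over the host set. For sums and products with natural interval bounds, the best order along a connected analytic manifold of flat points is characterized by the powers of its vanishing ideal. If the envelopes have order $m$ and the Zariski closure of the manifold has codimension $c$, then order $\lfloor m/c\rfloor$ is attainable. For all integers $c,k\ge2$ we give an example with $m=kc$ in which no factorization with analytic univariate factors exceeds order $k$, even with auxiliary variables. Optimal tightening of the intermediate bounds gives at most $2k$. Every polynomial in $n$ variables has a factorization whose gap on all cubes in the host set is at most a constant times the envelope gap to the power $1/(2n+3)$. For analytic factors this exponent is optimal up to an absolute constant factor. In contrast, the factors min, max and square root recover the order of the envelopes at every interior point, with constants depending on the point.

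**Keywords** Global optimization · McCormick relaxation · Convergence order · Auxiliary variables · Symbolic powers · Multiplier ideals

## 1 Introduction

Deterministic global optimization replaces nonconvex functions by convex underestimators and concave overestimators on boxes. McCormick's method [17] builds these from a factorization into sums, products and univariate functions. The auxiliary variable method [21] starts from the same factorization and keeps a variable for each factor. The rate at which the estimators approach the function on shrinking boxes is a basic measure of their quality [23].

Bompadre and Mitsos [6] showed how this rate propagates through a factorization. They also proved that no scheme of estimators of a nonlinear $C^2$ function has pointwise order above two [6, Theorem 2]. The proof needs a point with nonzero Hessian, and they observe, with the example $z^4$, that higher orders remain possible at particular points. Their product rule never guarantees more than order two. This leaves open which higher orders McCormick relaxations can reach if the function is rewritten suitably.

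For a polynomial and a single point, Taylor expansion gives the order of the envelopes. We show that along a manifold of flat points this can fail for every factorization with analytic factors. For example, let $\rho\ge3$ and consider the determinant of $2\rho\times2\rho$ matrices with entries in $[-1,1]$. At a generic matrix of rank $\rho$ the envelopes have order $\rho$. Every analytic factorization has order at most two there, whatever its length, and even with auxiliary variables and optimally tightened bounds.

The reason is algebraic. Envelopes respond to the order of vanishing along the manifold, that is, to the symbolic powers of its ideal. Factorizations respond to the ordinary powers. We prove this correspondence and use it to show that, with natural interval bounds, the worst loss of order is a factor equal to the codimension. We then construct one factorization that limits the loss on all cubes simultaneously. Finally, we show that nonsmooth factors remove the loss at every point, although they can lower the order elsewhere in the theory [6, Example 5]. As in [6], an order always refers to the underestimator and overestimator together.

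The convergence theory has been extended to multivariate outer functions [18], and the tightness of the relaxations is studied further in [19]. These works analyze a given factorization. Higher-order centered forms [1] and Taylor models [7] gain accuracy by expanding about a point of the current box. The closest lower bound valid for all formulas that we know of is Hertling's [15], who showed that the four interval operations cannot in general enclose a range with better than quadratic order. Obstructions valid for all representations are also known for exact relaxations of ReLU networks [2] and for accurate rounded evaluation near a variety [12]. None of these results determines the order attainable at flat points.

Our algebraic tools are the containment theorem of Ein, Lazarsfeld and Smith [14] (see also [16]) and the subadditivity theorem of Demailly, Ein and Lazarsfeld [11]. The sharp example adapts the star configurations used by Bocci and Harbourne [4] to show that the containment theorem is optimal.

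Section 2 introduces the relaxations, and Sect. 3 computes their convergence rate at a point. Section 4 characterizes the attainable order and gives the examples. The estimate on all cubes is proved in Sect. 5, and nonsmooth factors are treated in Sect. 6. Section 7 concludes.

## 2 Basic concepts

The host set $Z\subset\mathbb R^n$ is a compact box with nonempty interior, and $f$ is a real polynomial that is not affine. We write $w(\cdot)$ for the diameter, $|T|=\max_{t\in T}|t|$ for an interval $T$, and $Y(x,h)=x+[-h,h]^n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants independent of the box. In statements about a fixed point $x$, the constants may depend on $x$, and $h$ is sufficiently small.

**Definition 1** (*Gap and Local Order*) The *gap* of a scheme of estimators $(f^u_Y,f^o_Y)$ is
$$\Delta(Y)=\sup_{z\in Y}\big(f^o_Y(z)-f^u_Y(z)\big).$$
The scheme has *order at least* $\mu$ at an interior point $x$ of $Z$ if $\Delta(Y(x,h))\lesssim h^\mu$. It has *order at most* $\mu$ there if $\Delta(Y(x,h))\gtrsim h^\mu$. The gap of the envelopes of a continuous function $p$ is denoted by $E_p(Y)$.

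Clearly $E_f\le\Delta$. Pointwise convergence of order $\gamma$ in the sense of [6] means $\Delta(Y)\lesssim w(Y)^\gamma$ on all boxes.

**Lemma 1** *The map $p\mapsto E_p(Y)$ is a seminorm. For polynomials $p$ of degree at most $d$,*
$$E_p(Y(x,h))\asymp\sum_{|\alpha|\ge2}|\partial^\alpha p(x)|\,h^{|\alpha|},$$
*with constants depending only on $n$ and $d$.*

*Proof* Convex envelopes are superadditive, concave envelopes are subadditive, and negation exchanges them. Both are positively homogeneous. Thus $E_p(Y)$ is a seminorm, and it vanishes exactly on affine functions. For $Y=[-1,1]^n$ the claim follows from the equivalence of norms on polynomials of degree at most $d$ modulo affine functions. Apply this case to $\xi\mapsto p(x+h\xi)$. □

**Definition 2** (*Flat Point*) Let $m(x)$ be the least $|\alpha|\ge2$ with $\partial^\alpha f(x)\ne0$. The point $x$ is *flat* if $m(x)\ge3$.

By Lemma 1, the envelopes have order exactly $m(x)$ at $x$.

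### 2.1 Factorizations

**Definition 3** (*Factorization*) An *analytic factorization* of $f$ on $Z$ is a sequence $v_1,\dots,v_N=f$ with $v_j=z_j$ for $j\le n$. Each later factor results from one operation $\varphi_j$ on earlier factors, which is

1. an affine combination,
2. a product $v_av_b$, or
3. a composition $F_j(v_a)$, with $F_j$ real analytic and not affine on an open interval containing $v_a(Z)$.

Factors of types 2 and 3 are *nonlinear*. The factorization is *arithmetic* if type 3 does not occur.

Division by a nonvanishing factor is included, as are the elementary functions away from their singularities. The factorization does not depend on the box $Y\subset Z$.

Given interval bounds $T_i$ for the earlier factors, let $B_j$ be the product of the bounds of the arguments of $\varphi_j$. For a product this is $T_a\times T_b$, also when $a=b$. The *natural bounds* start from the sides of $Y$ and set $T_j=\varphi_j(B_j)$. They are defined for all sufficiently small boxes, and for all boxes in the arithmetic case. The McCormick estimators $v^u_j,v^o_j$ are those of [6, Sect. 4], and $\Delta_j$ denotes their gap.

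**Lemma 2** *For an arithmetic factorization with natural bounds, each product $v_j=v_av_b$ satisfies*
$$\Delta_j\le2\big(w(T_a)w(T_b)+|T_a|\Delta_b+|T_b|\Delta_a\big).\tag{1}$$
*Moreover, on all boxes $Y\subset Z$ every factor satisfies $w(T_j)\lesssim w(Y)$, $\Delta_j\lesssim w(Y)^2$ and $\Delta_j\lesssim w(T_j)$.*

*Proof* Each McCormick plane differs from the product by at most $w(T_a)w(T_b)$ on $B_j$. Replacing $v_a,v_b$ by their estimators changes its value by at most $|T_b|\Delta_a+|T_a|\Delta_b$. This proves (1). The other claims follow by induction, because the bounds are uniformly bounded and a product satisfies
$$\max\{|T_a|w(T_b),|T_b|w(T_a)\}\le w(T_j)\le|T_a|w(T_b)+|T_b|w(T_a).\tag{2}$$
For an affine combination with coefficients $c_i$, use $w(T_j)=\sum|c_i|w(T_i)$ and $\Delta_j\le\sum|c_i|\Delta_i$. □

### 2.2 Lifted relaxations

The lower bounds will be proved for the stronger relaxation with auxiliary variables.

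**Definition 4** (*Lifted Relaxation*) Put $K_n=Y$. For $j>n$ let
$$K_j=\big\{(u,t):u\in K_{j-1},\ (u_{\rm arg},t)\in\operatorname{conv}\operatorname{graph}(\varphi_j|_{B_j})\big\},$$
where $u_{\rm arg}$ lists the coordinates that are arguments of $\varphi_j$. The bounds are either natural or *tightened*. In the latter case $T_j$ is the range of $u_j$ on $K_j$. The *lifted estimators* at $z$ are the minimum and maximum of $u_N$ over all $u\in K_N$ with $(u_1,\dots,u_n)=z$.

In both cases $K_j$ is compact and convex, projects onto $K_{j-1}$, and contains $(v_1(z),\dots,v_j(z))$ for $z\in Y$. It also lies in $T_1\times\dots\times T_j$.

**Proposition 1** *McCormick estimators computed with bounds that contain those of a lifted relaxation are no tighter than its lifted estimators.*

*Proof* We show by induction that $v^u_j(z)\le u_j\le v^o_j(z)$ for every $u\in K_j$ above $z$. By hypothesis each argument lies between its estimators. Each McCormick rule then gives $v^u_j(z)\le\psi(u_{\rm arg})$ for a convex underestimator $\psi$ of $\varphi_j$ on $B_j$. For a product, $\psi$ is the maximum of the two lower planes. For a composition, the rule minimizes $\psi$ between the estimators of the argument. The definition of $K_j$ gives $\psi(u_{\rm arg})\le u_j$. The upper estimate is symmetric. □

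The same induction covers the multivariate product rule [22]. It also shows that bounds improved by the ranges of the McCormick estimators contain the tightened bounds. Bounds imported from another method, such as a Taylor form, are not covered.

## 3 Convergence rate of lifted relaxations

Fix an analytic factorization and an interior point $x$, and let $Y=Y(x,h)$. Let $W_j$ be the width of the range of $u_j$ on $K_j$.

For $i\le j$, let $\sigma_{ji}(z)$ be the derivative of $v_j(z)$ with respect to an additive perturbation of factor $i$. This function is analytic near $Z$, and $\sigma_{jj}=1$. For a composition, let $k_j$ be the least $k\ge2$ with $F_j^{(k)}(v_a(x))\ne0$. We use the convention $h^\infty=0$.

**Proposition 2** *For natural or tightened bounds there are $o_j\in\{1,2,\dots,\infty\}$ with $w(T_j)\asymp h^{o_j}$. Put $\omega_j=o_a+o_b$ for a product and $\omega_j=k_jo_a$ for a composition. Then*
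$$W_j\asymp h\|\nabla v_j(x)\|+\sum_{i\le j\ \mathrm{nonlinear}}|\sigma_{ji}(x)|\,h^{\omega_i}.\tag{3}$$

*Proof* Call a point of a box *$\varepsilon$-deep* if each coordinate is at least $\varepsilon$ times the side length away from both endpoints. If $y$ is $\varepsilon$-deep in $B$ and $y'\in B$, then $y=\varepsilon y'+(1-\varepsilon)y''$ for some $y''\in B$. Hence every bounded concave function $\psi$ on $B$ satisfies
$$\psi(y)\ge\varepsilon\sup\psi+(1-\varepsilon)\inf\psi.\tag{4}$$

We first show that $K_j$ contains a point that is $\varepsilon$-deep in $T_1\times\dots\times T_j$, with $\varepsilon>0$ independent of $h$. For tightened bounds, average $2j$ points of $K_j$ at which the coordinates attain their extremes. For natural bounds, start from $x$ and repeatedly append the midpoint of the fiber above the current point. By (4) for the concave envelope of $\varphi_j$, and its counterpart for the convex envelope, each step at most halves $\varepsilon$.

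We now argue by induction on $j$. Write $u_j$ as the tangent of $\varphi_j$ at the argument values belonging to $x$, evaluated at $u_{\rm arg}$, plus a residual $r_j(u)$. For an affine factor, $r_j=0$. For a nonlinear factor we claim that
$$|r_j|\lesssim h^{\omega_j}\text{ on }K_j,\quad\text{and some fiber of }K_j\to K_{j-1}\text{ has length}\gtrsim h^{\omega_j}.\tag{5}$$

A product differs from its tangent by at most $w(T_a)w(T_b)$ on $B_j$, and its envelope gap is $w(T_a)w(T_b)/2$. A univariate function differs from its tangent at $t_0=v_a(x)$ by
$$\kappa(t-t_0)^{k_j}+O(|t-t_0|^{k_j+1}),\qquad\kappa\ne0.$$
By Lemma 1 its envelope gap on $T_a$ is $\asymp w(T_a)^{k_j}$. The bound on $r_j$ follows in both cases. The length of a fiber is the difference of the two envelopes, which is concave and nonnegative on $B_j$. Applying (4) at the deep point completes the proof of (5).

For $\lambda\in\mathbb R^j$, let $W_j(\lambda)$ be the width of the range of $\lambda\cdot u$ on $K_j$. Substituting for $u_j$ gives
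$$\lambda\cdot u=\text{const}+\lambda'\cdot(u_1,\dots,u_{j-1})+\lambda_jr_j,$$
with $\lambda'$ independent of $h$. By (5),
$$|W_j(\lambda)-W_{j-1}(\lambda')|\lesssim|\lambda_j|h^{\omega_j}\lesssim W_j(\lambda).$$
Therefore $W_j(\lambda)\asymp W_{j-1}(\lambda')+|\lambda_j|h^{\omega_j}$, without the last term for an affine factor. The passage from $\lambda$ to $\lambda'$ is one step of the chain rule in reverse order. Starting from the $j$th unit vector, the coefficient that reaches factor $i$ is $\sigma_{ji}(x)$, and the vector that reaches $Y$ is $\nabla v_j(x)$. This proves (3).

For tightened bounds, (3) defines $o_j$. For natural bounds, (2) and $|T_a|\asymp|v_a(x)|+w(T_a)$ give the product case of the following rules, and the other cases are immediate.

- For an affine combination, $o_j$ is the least $o_i$ among the arguments with nonzero coefficient.
- For a product, $o_j=o_a+o_b$ if both arguments vanish at $x$. It equals $o_a$ if only $v_a$ vanishes there, and $\min\{o_a,o_b\}$ if neither does.
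- For a composition, $o_j=k'o_a$, where $k'$ is the least $k\ge1$ with $F_j^{(k)}(v_a(x))\ne0$. □

## 4 Attainable order at flat points

Let $S$ be a connected real analytic submanifold of the interior of $Z$ consisting of flat points. Since $\nabla f$ is constant on $S$, all points of $S$ have the same affine tangent function $l$.

Let $R$ be the ring of functions analytic near $Z$. For arithmetic factorizations we may instead take $R=\mathbb R[z]$. Let $I\subset R$ be the ideal of functions vanishing on $S$. Thus $I^\mu$ consists of the finite sums of products of $\mu$ such functions.

### 4.1 Characterization by powers of the ideal

Put $J_\mu=I^\mu$ for natural bounds and $J_\mu=I^{\lceil\mu/2\rceil}$ for tightened bounds, with $J_\infty=\bigcap_\mu J_\mu$. In both cases the ideals decrease, $J_1=I$, and $J_\mu J_\nu\subset J_{\mu+\nu}$.

Given a factorization, consider the finitely many functions $v_j$, $\partial_iv_j$, $\sigma_{ji}$, $F_j'(v_a)$ and $F_j''(v_a)$. Call $x\in S$ *generic* if each of them that vanishes at $x$ vanishes on all of $S$. By analyticity, the generic points form a dense open subset of $S$.

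The next lemma is the main step. Its second part accounts for the cancellations that auxiliary variables make possible.

**Lemma 3** *Let $x$ be generic and put $\delta_j=v_j-v_j(x)$.*

1. *If $o_j\ge2$, then $\delta_j\in J_{o_j}$.*
2. *If $\mu\ge3$ is an integer and $W_j\lesssim h^\mu$, then $\delta_j\in J_\mu$.*

*Proof* By genericity, $\delta_a\in I$ whenever $v_a(x)=0$ or $\nabla v_a(x)=0$. The same holds if $v_a$ is the argument of some $F_i$ and $F_i'$ or $F_i''$ vanishes at $v_a(x)$, since $v_a(S)$ is then a connected subset of a discrete set. If $\delta_a\in I$ and Part 1 holds for $a$, then $\delta_a\in J_{o_a}$, including the case $o_a=1$. We assume Part 1 for all indices below $j$ and prove both parts for $j$.

*Part 2.* Call a nonlinear factor $i\le j$ *low* if $\omega_i<\mu$. By (3) and genericity, $\nabla v_j$ and all $\sigma_{ji}$ with $i$ low vanish on $S$.

Replace each low factor by an independent variable $y_i$ and keep all other operations. This defines functions $\tilde v_i$ of $y=(z,(y_i)_{i\text{ low}})$ with
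$$\tilde v_i\circ\Gamma=v_i,\qquad\Gamma(z)=\big(z,(v_i(z))_{i\text{ low}}\big).$$
They lie in the ring $\tilde R$ of functions analytic near $\Gamma(Z)$, or in $\tilde R=\mathbb R[y]$ in the polynomial case. Put $\tilde\delta_i=\tilde v_i-v_i(x)$.

Perturb the low factors of the original factorization by amounts $\varepsilon_i$. The resulting map $(z,\varepsilon)\mapsto y$ has a triangular Jacobian with unit diagonal. Its composition with $\tilde v_j$ has derivatives $\nabla v_j$ and $\sigma_{ji}$ at $\varepsilon=0$. Consequently,
$$d\tilde v_j=0\quad\text{at all points of }\Gamma(S).\tag{6}$$

Let $\mathcal N$ be the ideal of all $p\in\tilde R$ such that $p\circ\Gamma\in J_\mu$ and both $p$ and $dp$ vanish at all points of $\Gamma(S)$. Let $\Lambda$ be the vector space of affine functions $\lambda(y)$ with $\lambda\circ\Gamma\in J_{\mu-1}$. Let $\mathcal M$ be the ideal generated by $\mathcal N$ and $\Lambda$. Every $p\in\mathcal M$ satisfies $p\circ\Gamma\in J_{\mu-1}$.

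We show by induction on $i\le j$ that $\tilde v_i$ is an affine function plus an element of $\mathcal M$. This is clear for variables, low factors and affine combinations. Two cases remain.

- A product with $o_a+o_b\ge\mu$ is an affine combination of its arguments plus $\tilde\delta_a\tilde\delta_b$. If $o_a,o_b\ge2$, this term lies in $\mathcal N$ by Part 1. Otherwise, say $o_a=1$ and $o_b\ge\mu-1\ge2$. Write $\tilde\delta_b=\lambda+p$ with $\lambda$ affine and $p\in\mathcal M$. Since $\delta_b$ and $p\circ\Gamma$ lie in $J_{\mu-1}$, we have $\lambda\in\Lambda$. Hence $\tilde\delta_a\tilde\delta_b\in\mathcal M$.
- A composition with $k_io_a\ge\mu$ is an affine function of its argument plus $\tilde\delta_a^{k_i}G(\tilde v_a)$, with $G$ analytic. Here $o_a\ge2$ or $k_i\ge3$, and in both cases $\delta_a\in J_{o_a}$. Since $k_i\ge2$, the additional term lies in $\mathcal N$.

We can therefore write
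$$\tilde v_j=\lambda_0+\sum_{i=1}^rU_i\lambda_i+p,$$
where $\lambda_0$ is affine, $\lambda_1,\dots,\lambda_r$ is a basis of $\Lambda$, $U_i\in\tilde R$ and $p\in\mathcal N$. The basis functions vanish on $\Gamma(S)$, so their constant differentials are linearly independent. By (6), $d\lambda_0+\sum U_i\,d\lambda_i=0$ on $\Gamma(S)$. Thus each $U_i$ equals a constant $c_i$ on $\Gamma(S)$, and $\lambda_0+\sum c_i\lambda_i$ is a constant function. It follows that
$$\delta_j=\Big(\sum_i(U_i-c_i)\lambda_i+p\Big)\circ\Gamma\in IJ_{\mu-1}+J_\mu\subset J_\mu.$$

*Part 1.* For tightened bounds, $W_j\asymp h^{o_j}$. If $o_j=2$, then $\nabla v_j(x)=0$ by (3), so $\delta_j\in I=J_2$. If $o_j\ge3$, apply Part 2.

For natural bounds, use the rules at the end of Sect. 3. For an affine combination, or a product with neither argument vanishing at $x$, all relevant $\delta_i$ lie in $J_{o_j}$. Hence so does $\delta_j$. In any other product, each argument $v_a$ that vanishes at $x$ lies in $J_{o_a}$, which gives the claim. For a composition, $k'o_a\ge2$ implies $\delta_a\in J_{o_a}$, and $\delta_j$ is a multiple of $\delta_a^{k'}$ in $R$. □

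**Theorem 1** *Let $\mu$ be a positive integer.*

1. *If $f-l\in I^\mu$ in $\mathbb R[z]$, then $f$ has an arithmetic factorization whose McCormick estimators with natural bounds satisfy $\Delta(Y)\lesssim w(Y)^\mu$ on all boxes $Y\subset Z$ that meet $S$.*
2. *Let an analytic factorization of $f$ be given, with $R$ chosen as above, and suppose that $f-l\notin I^{\mu+1}$. At every generic point of $S$, the lifted estimators have order at most $\max\{2,\mu\}$ with natural bounds and at most $2\mu$ with tightened bounds. The same limits apply to the McCormick estimators of Proposition 1.*

*Proof* For Part 1, write $f-l$ as a sum of products of $\mu$ elements of $I$. On a box meeting $S$, the natural bound of each such element contains zero and has width $\lesssim w(Y)$. The bound of $f-l$ thus has width $\lesssim w(Y)^\mu$. Apply Lemma 2 and add $l$, which does not change the gap.

For Part 2, append the affine factor $v_{N+1}=v_N-l$, which does not change the generic points. By (3), $W_{N+1}\asymp h^e$ with $e$ an integer or infinite. Part 2 of Lemma 3 gives $e\le\max\{2,\mu\}$ for natural bounds and $e\le2\mu$ for tightened bounds. By Taylor's formula and Lemma 1,
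$$W_{N+1}\le2\Delta(Y)+2\max_Y|f-l|\lesssim\Delta(Y)+E_f(Y)\le2\Delta(Y).$$
Hence $\Delta(Y)\gtrsim h^e$. □

**Corollary 1** *Let $\nu$ be the largest integer with $f-l\in I^\nu$ in $\mathbb R[z]$. Among arithmetic factorizations with natural bounds, the best order attainable at all points of $S$ is $\max\{2,\nu\}$, both for McCormick and for lifted estimators. If $m=\min_Sm(x)$ and the Zariski closure of $S$ has codimension $c$, then $\nu\ge\lfloor m/c\rfloor$.*

*Proof* The first claim follows from Theorem 1 and Lemma 2. For the second we use [14, Theorem A]. It states that if all components of an algebraic set $X\subset\mathbb C^n$ have codimension at most $c$, then every polynomial vanishing to order at least $kc$ on $X$ lies in the $k$th power of the ideal of $X$.

The Zariski closure $X$ of $S$ is irreducible, because $S$ is connected and analytic. Its ideal is the complexification of $I$. The derivatives of $f-l$ of order below $m$ vanish on $S$ and hence on $X$. Apply the theorem with $k=\lfloor m/c\rfloor$ and take real parts. □

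### 4.2 Examples and sharpness

In this subsection $Z=[-1,1]^n$, $l=0$, and $R$ is the analytic ring. We use two observations. First, if every element of $I$ vanishes to order at least $\beta$ at the origin, then every element of $I^\mu$ vanishes to order at least $\mu\beta$ there. Second, if $tS\subset S$ for $0<t\le1$, then each homogeneous Taylor component at the origin of an element of $I$ vanishes on $S$. This follows by restricting to rays.

No order is lost if $S$ is a point or $c=1$. A loss therefore needs at least three variables, and three suffice. The following curve is a classical example in which symbolic and ordinary powers differ, see [9].

*Example 1* Let $S=\{(t^3,t^4,t^5):0<t<1\}$ and $f=g^2$, where
$$g=z_1^5+z_1z_2^3+z_3^3-3z_1^2z_2z_3.$$
On $S$ we have $g=0$, $\nabla g=0$ and $\partial_3^2g\ne0$. Hence the envelopes of $f$ have order four. An element of $I$ has no constant or linear term, because every other monomial restricts to a power $t^i$ with $i\ge6$. Since $f$ vanishes only to order six at the origin, $f\notin I^4$. With natural bounds, every analytic factorization has order at most three at generic points of $S$.

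The next example shows that the loss is unbounded. The underlying facts about determinantal ideals are classical [10].

*Example 2* Let $f$ be the determinant of $p\times p$ matrices, and let $1\le\rho\le p-3$. Let $S$ be a connected component of the set of matrices of rank $\rho$ in the interior of $Z$. On $S$ the envelopes have order $p-\rho$.

A polynomial vanishing on $S$ vanishes on all matrices of rank at most $\rho$, as these form an irreducible variety in which $S$ is Zariski dense. In particular, it vanishes on all matrices with at most $\rho$ nonzero entries. If its degree is at most $\rho$, it is therefore zero. Hence $\beta=\rho+1$ is admissible, and $f\notin I^\mu$ for $\mu>p/(\rho+1)$.

Conversely, Laplace expansion along groups of $\rho+1$ rows places $f$ in the power $\lfloor p/(\rho+1)\rfloor$ of the polynomial ideal of $S$. The best order on $S$ over all analytic factorizations with natural bounds is thus exactly
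$$\max\{2,\lfloor p/(\rho+1)\rfloor\}.$$
For $p=2\rho$ we have $f\notin I^2$, so the order is at most two even with tightened bounds.

We now show that the guarantee of Corollary 1 is sharp. The star configurations of [4] are reducible. To obtain a single manifold, we let the hyperplanes of the configuration move in a family that permutes them.

**Theorem 2** *Let $c,k\ge2$ be integers and $n=c+2$. There are a homogeneous polynomial $f$ and a connected analytic surface $S$ in the interior of $[-1,1]^n$, with Zariski closure of codimension $c$, on which the envelopes have order $kc$. For every analytic factorization of $f$, the lifted and McCormick estimators have order at most $k$ with natural bounds, and at most $2k$ with tightened bounds, on a dense open subset of $S$.*

*Proof* Put $s=(2k+1)c$. Choose a monic real polynomial $P$ of degree $s$ with $s$ distinct real roots and $s-1$ distinct critical values. This is possible because the first condition is open and the second holds on a nonempty Zariski open set. For small $b$, the roots $\theta_1(b),\dots,\theta_s(b)$ of $P-b$ are real, distinct and analytic in $b$.

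The Galois group of $P-b$ over $\mathbb C(b)$ is the full symmetric group [20, Sect. 4.4]. Indeed, it is transitive, and it is generated by the transpositions that arise from loops around the critical values.

For $q\in\mathbb R^c$ define
$$Q_q(\theta)=\theta^c+q_1\theta^{c-1}+\dots+q_c,\qquad G(b,q)=\prod_{i=1}^sQ_q(\theta_i(b)).$$
This is the resultant of $P-b$ and $Q_q$. It is a polynomial of degree at most $c$ in $b$ and at most $s$ in $q$. Hence
$$g(t,b,q)=t^{s+c}G(b/t,q/t)$$
is a nonzero form of degree $s+c$. Let $f=g^k$.

For $H\subset\{1,\dots,s\}$ with $c$ elements, let $q_H(b)$ be the coefficient vector of $\prod_{i\in H}(\theta-\theta_i(b))$. Fix one such set $H_0$ and a small $\varepsilon>0$, and put
$$S=\{t\,(1,b,q_{H_0}(b)):0<t<\varepsilon,\ |b|<\varepsilon\}.$$
This surface lies in the cone over an algebraic curve, so its Zariski closure has codimension $c$. At $(b,q_{H_0}(b))$ exactly $c$ factors of $G$ vanish, each with nonzero gradient. Thus $m(x)=kc$ on $S$.

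Suppose that a form $p$ of degree at most $s-c$ vanishes on $S$. Applying the Galois group to the identity $p(1,b,q_{H_0}(b))=0$ gives $p(1,b,q_H(b))=0$ for every $H$. Now fix a small $b$. The polynomial
$$q\mapsto\prod_{i\notin H}Q_q(\theta_i(b))$$
has degree $s-c$, is nonzero at $q_H(b)$, and vanishes at every other $q_{H'}(b)$. There are $\binom sc$ such points, and this is the dimension of the space of polynomials of degree at most $s-c$ in $q$. Evaluation at these points is therefore bijective, as in Chung–Yao interpolation [8]. It follows that $p(1,b,\cdot)=0$ for all small $b$, so $p=0$.

Every element of $I$ thus vanishes to order at least $s-c+1$ at the origin. Since
$$(k+1)(s-c+1)=k(s+c)+k+1>\deg f,$$
we have $f\notin I^{k+1}$. Theorem 1 completes the proof. □

These examples also limit convergence in the Hausdorff metric. Since $l=0$, the quantity $W_{N+1}$ in the proof of Theorem 1 is the width of the range of the lifted estimators. The true range has width $O(h^{m(x)})$. Whenever the stated limit on the order is below $m(x)$, it therefore applies to the Hausdorff distance between the two ranges as well.

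## 5 Convergence relative to the envelopes

Corollary 1 adapts the factorization to one manifold. We next construct a factorization that serves all cubes at once. Lemmata 1 and 2 give $\Delta\lesssim E_f^{2/\deg f}$ for any arithmetic factorization, and the aim is an exponent independent of the degree.

For a nonzero polynomial $g$ and rational $t>0$, the *multiplier ideal* $\mathcal J(t)$ consists of the complex polynomials $p$ for which $|p|^2|g|^{-2t}$ is locally integrable on $\mathbb C^n$. Clearly $g\in\mathcal J(1)$. The subadditivity theorem [11, Sect. 1 and Theorem 2.3] gives
$$\mathcal J(2t)\subset\mathcal J(t)^2.\tag{7}$$
This is also the tool behind [14]. Here we apply it recursively to build a formula. Let $\|g\|_{x,h}$ be the maximum of $|g|$ on the complex polydisc with center $x$ and radius $h$.

**Lemma 4** *Let $g\ne0$ be a real polynomial and $L$ a positive integer. There is an arithmetic factorization of $g$ whose natural bound $T$ satisfies*
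$$|T|\lesssim\|g\|_{x,h}\,h^{-nk}+h^k$$
*for all $k\in\{1,2,4,\dots,2^L\}$, uniformly over all cubes $Y(x,h)\subset Z$.*

*Proof* Since $g$ is real, $\mathcal J(t)$ is closed under conjugation of coefficients. Taking real parts in (7) shows that each real element of $\mathcal J(2t)$ is a finite sum of products of two real elements of $\mathcal J(t)$.

Start from $g$ at level $0$ and apply this decomposition $L$ times. The polynomials at level $i$ lie in $\mathcal J(2^{-i})$. Give those at level $L$ any arithmetic factorization. Let $M_i$ be the largest magnitude of their natural bounds at level $i$. Then $M_i\lesssim M_{i+1}^2$, so $|T|\lesssim M_i^k$ for $k=2^i$.

Let $p$ be a polynomial at level $i$, and let $\Omega$ be the polydisc. The mean value inequality gives
$$|p(x)|^2\le(\pi h^2)^{-n}\int_\Omega|p|^2\le(\pi h^2)^{-n}\|g\|_{x,h}^{2/k}\int_\Omega|p|^2|g|^{-2/k}.$$
All these polydiscs lie in one compact set, so the last integral is uniformly bounded. The natural bound of $p$ contains $p(x)$ and has width $\lesssim h$. Hence $M_i\lesssim\|g\|_{x,h}^{1/k}h^{-n}+h$, and the claim follows. □

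**Lemma 5** *There are distinct affine functions $l_1,\dots,l_r$ and a constant $C$ such that every $x\in Z$ has an index $i$ with*
$$|(f-l_i)(x)|+\|\nabla(f-l_i)(x)\|\le C\|\nabla^2f(x)\|.\tag{8}$$

*Proof* The Łojasiewicz gradient inequality [3, Proposition 6.8] implies that an analytic function $p$ with $p(x_0)=0$ satisfies $|p|\lesssim\|\nabla p\|$ near $x_0$. Let $l$ be the tangent of $f$ at $x_0\in Z$. Applying the inequality to $f-l$ and to its first partial derivatives gives (8) near $x_0$. Compactness of $Z$ completes the proof. □

**Theorem 3** *Every polynomial $f$ in $n$ variables has an arithmetic factorization whose McCormick estimators with natural bounds satisfy*
$$\Delta(Y)\le\tau\,E_f(Y)^{1/(2n+3)}$$
*on all cubes $Y\subset Z$, with $\tau$ independent of $Y$. For $n\ge4$ and $Z=[-1,1]^n$, there is a polynomial for which no analytic factorization, lifted or not, admits an exponent above $1/(n-2)$ with natural bounds or above $2/(n-2)$ with tightened bounds.*

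*Proof* The second claim follows from Theorem 2. The first is trivial for affine $f$. Otherwise let $d=\deg f$ and choose $K=2^L\ge d+1$. Let $f_i$ be the factorization of $f$ obtained by applying Lemma 4 to $f-l_i$ and then adding $l_i$.

The coefficients of the tangent of $f$ at $z$ form the polynomial map
$$\Phi(z)=\big(\nabla f(z),\,f(z)-z\cdot\nabla f(z)\big).$$
Choose a polynomial $\pi_j$ that equals one at the coefficient vector of $l_j$ and zero at those of the other $l_i$. Put $e_j=\pi_j\circ\Phi$ and define
$$\psi_j=(1-e_j^K)^K,\qquad G_1=f_1,\qquad G_j=(1-\psi_j)f_j+\psi_jG_{j-1}.$$
Powers are evaluated by repeated products. Each $G_j$ is an arithmetic factorization of $f$, and we use $G_r$.

Let $Y=Y(x,h)\subset Z$. All constants below are independent of $x$. Lemma 1 gives $E_f(Y)\gtrsim h^d$, so the claim is trivial when $h$ is bounded below. For small $h<1$, write $E_f(Y)=h^\eta$ with a real $\eta\le d+1$. If $\eta<4n+6$, the claim follows from $\Delta\lesssim h^2$.

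Otherwise let $k$ be the largest power of two with $(n+1)k+2\le\eta$. Then $4\le k\le K$ and
$$\eta<2(n+1)k+2\le(2n+3)k.$$
It remains to prove $\Delta\lesssim h^k$.

Choose $i$ as in (8). Lemma 1 gives $\|\nabla^2f(x)\|\lesssim h^{\eta-2}$. Together with Taylor's formula it also gives $\|f-l_i\|_{x,h}\lesssim h^{\eta-2}$. By Lemmata 4 and 2, the gap of $f_i$ is
$$\lesssim h^{\eta-2-nk}+h^k\lesssim h^k.$$

By (8), $\Phi(x)$ is within $O(h)$ of the coefficient vector of $l_i$. Hence the natural bound of $e_j$ lies within $O(h)$ of one for $j=i$, and of zero for $j\ne i$. The bound of $\psi_j$ then lies within $O(h^K)$ of zero for $j=i$, and of one for $j\ne i$. In both cases the gap of $\psi_j$ is $O(h^K)$ by Lemma 2.

Inequality (1) now bounds the gap of $G_i$ by a constant times that of $f_i$, plus $O(h^K)$. For $j>i$ it bounds the gap of $G_j$ by a constant times that of $G_{j-1}$, plus $O(h^K)$. Thus $\Delta\lesssim h^k$. □

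## 6 Nonsmooth factors

We now admit the operations min and max, with natural bounds. They are relaxed by the multivariate rule [22], which optimizes their envelopes on $B_j$ over the arguments that lie between the inner estimators. Only two properties of this rule are needed. The estimators take values in $T_j$. If the operation equals one of its arguments throughout $B_j$, then its gap is at most the gap of that argument.

Put $\chi=0$ if square roots are also admitted, and $\chi=1$ otherwise. The idea is to clip $f$ by a majorant whose natural bound is small.

**Lemma 6** *Let a polynomial $g$ vanish to order at least $m\ge2$ on a nonempty proper real algebraic set $V$. There is a function $D$, factorized with sums, products and the admitted operations, such that:*

1. *its natural bounds $T_D$ are nonnegative;*
2. *$D\ge|g|$ on $Z$, with strict inequality outside $V$;*
3. *$|T_D|\lesssim h^{m-\chi}$ on $Y(x,h)$ for each $x\in V$ interior to $Z$.*

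*Proof* We use induction on $\dim V$. Let $g_1,\dots,g_r$ generate the ideal of $V$, and put $A=\sum|g_i|$. Evaluate $|t|$ as $\max\{t,0\}+\max\{-t,0\}$, so that its bounds are nonnegative. Since $g$ lies in the ideal, $|g|\lesssim A$ on $Z$.

The singular set $V'$ of $V$ is algebraic and has smaller dimension. Near each point of $V\setminus V'$, the set $V$ is defined by elements of its ideal with independent gradients [5, Sect. 3.3]. There $\operatorname{dist}(\cdot,V)\lesssim A$, and hence $|g|\lesssim A^m$. The semialgebraic function $|g|/A^m$, set to zero on $V$, is therefore locally bounded outside $V'$.

Let $B\ge0$ be a polynomial with zero set $V'$. The supremum of $|g|/A^m$ over $\{z\in Z:B(z)\ge1/t\}$ is finite and semialgebraic in $t$. It thus grows at most polynomially [5, Sect. 2.6]. Consequently, for a suitable power $P$ of $B$,
$$P|g|\lesssim A^m\quad\text{on }Z.\tag{9}$$
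Evaluate $P$ as $\max\{P,0\}$ and define
$$D_0=C\big(A^{m-1}\Theta+\max\{2A-P^2,0\}\big),$$
where $\Theta=1$ if $\chi=1$, and $\Theta=\max\{\sqrt{A+P^2}-P,0\}$ if $\chi=0$.

If $A>P^2$, the second term in $D_0/C$ is at least $A\gtrsim|g|$. If $0<A\le P^2$, then
$$A/P\le P\lesssim1\qquad\text{and}\qquad\sqrt{A+P^2}-P\ge A/(3P).$$
In both versions $\Theta\gtrsim A/P$, so the first term is $\gtrsim|g|$ by (9). For large $C$ we obtain $D_0\ge2|g|$ on $Z$, and $D_0>0$ outside $V$.

At $x\in V\setminus V'$ we have $A(x)=0<P(x)$. For small $h$, the second term has natural bound $\{0\}$, and the bound of $A$ has magnitude $O(h)$. If $\chi=0$, the bound of $\Theta$ also has magnitude $O(h)$, because $\Theta(x)=0$ and the square root is evaluated away from zero. So $D_0$ has Property 3 at these points.

If $V'$ is empty, take $D=D_0$. Otherwise take $D=\min\{D_0,D'\}$, where $D'$ is given by the induction hypothesis for $V'$. □

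**Theorem 4** *Every nonaffine polynomial $f$ has a factorization with sums, products, min and max whose McCormick estimators with natural bounds have order at least $\max\{2,m(x)-1\}$ at every interior point $x$ of $Z$. If square roots are admitted, there is a factorization with order $m(x)$ at every such point. The constants may depend on $x$.*

*Proof* By Lemma 5, the tangent at each flat point of $Z$ is one of $l_1,\dots,l_r$. For $3\le m\le\deg f$, let $V_{m,i}$ be the algebraic set on which $f-l_i$ vanishes to order at least $m$.

Start from any arithmetic factorization $G$ of $f$, and process the nonempty sets $V_{m,i}$ in order of increasing $m$. At each step take $D$ from Lemma 6 for $g=f-l_i$, and replace $G$ by
$$l_i+\max\{-D,\min\{G-l_i,D\}\}.$$
This is again a factorization of $f$ on $Z$.

If $x\notin V_{m,i}$, then $|f-l_i|<D$ at $x$. All operations are continuous, so the natural bounds shrink to the values at $x$. For small $h$, the minimum and the maximum therefore return the argument $G-l_i$ throughout their boxes, and the step does not increase the gap.

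If $x\in V_{m,i}$, the natural bound of the clipped factor lies in $[-|T_D|,|T_D|]$. The new gap is then $\lesssim h^{m-\chi}$.

A point that is not flat belongs to none of the sets and keeps order two. For a flat point $x$, the last set containing it has $m=m(x)$. □

## 7 Conclusions and future work

Rewriting a polynomial can raise the order of its McCormick relaxations at flat points. With analytic factors, the gain is limited by the ordinary powers of an ideal. The worst loss relative to the envelopes is a factor proportional to the dimension, and auxiliary variables with tightened bounds do not change this growth. Table 1 summarizes the results.

**Table 1** Best order for a polynomial along a connected analytic manifold of flat points. Here $m$ is the order of the envelopes, and $c$ and $\nu$ are as in Corollary 1.

| Factors | Bounds | Best order |
|---|---|---|
| Sums and products | Natural | Exactly $\max\{2,\nu\}$, with $\nu\ge\lfloor m/c\rfloor$ |
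| Analytic | Natural | Exactly $m/c$ in Theorem 2 |
| Analytic | Tightened | At most $2m/c$ in Theorem 2 |
| Sums, products, min, max | Natural | At least $m-1$ |
| The same and square root | Natural | Exactly $m$ |

The lower bounds concern a factorization that is fixed over the host set, and the examples use that this set contains the origin. By Lemma 1, expanding a polynomial anew at the center of each cube gives a gap within a constant factor of the envelope gap. The results thus identify an advantage of re-expansion that no fixed analytic factorization can reproduce in general. They do not by themselves bound the number of branch-and-bound nodes, which depends on one-sided errors near minimizers [13, 23].

Two questions remain. For natural bounds and $n\ge4$, the best exponent in Theorem 3 lies between $1/(2n+3)$ and $1/(n-2)$, and its exact value is unknown. It is also open whether min and max allow a version of that theorem with an exponent independent of the dimension.
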